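# A Cheeger Inequality for Basis Function Discovery in Optimal Control with Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a basis computed in advance can represent the optimal value functions of many tasks in a finite Markov Decision Process with $n$ states. The tasks share known dynamics and a known part of the reward. They differ by an arbitrary bounded extra reward and an arbitrary bounded payoff for stopping. Suppose that some method, which may inspect the task and then choose among $2^k$ sets of $k$ features, approximates all the normalized optimal values with mean absolute error $\epsilon$. We prove that $O(k)$ eigenvectors of one graph Laplacian approximate them all with root-mean-square error $O(\sqrt{\epsilon\log n})$. A single partition into $O(k)$ classes achieves $O(\sqrt{\epsilon}\log n)$. The graph is found by a semidefinite program of polynomial size. We also show that no linear basis of size $O(k)$ can improve the exponent of $\epsilon$ in general, and that the result fails if stopping is removed from the hypothesis.

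## Introduction

Linear value function approximation is only as good as its features, and an agent that faces many tasks in one environment would like to construct them once. Two questions follow. Which features should it construct? How much does it lose by fixing them before the task is known?

One family of methods uses eigenvectors of a Laplacian built from the transitions (Mahadevan and Maggioni 2007). Recent guarantees for spectral features concern a fixed policy (Giorgi et al. 2026; Tang et al. 2026), or depend on how well the features reconstruct the reward (Chandrasekar and Machado 2026).

A second family looks at the reward. It selects eigenvectors by their reward coefficients (Petrik 2007), or builds features from Bellman errors (Parr et al. 2007). Bellemare et al. (2019) define the best features for all policies under one reward, and show that a subproblem of finding them is NP-hard.

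Comanici and Precup (2011) combine the two families. They keep the spectral method and change the graph, deriving its weights from a bisimulation metric (Ferns, Panangaden, and Precup 2004). Their error bound is for features that form a partition of unity, so it does not cover the eigenvectors that their algorithm computes. Their work raises the question of which graph is the right one, and whether any graph makes the spectral method competitive with reward-sensitive representations.

We answer this question for tasks that may include a payoff for stopping. Such tasks are the usual way to specify subgoals (Sutton, Precup, and Singh 1999; Sutton et al. 2023). If no reward is known in advance and every state has an action that stays put, ordinary reward functions already produce all their value functions.

Our graph is the cheapest way of circulating through the state space that leaves only about $K$ slow modes. Its cost $\sigma_K$ is the value of a semidefinite program. Let $\epsilon_k$ be the least worst-case error of a method that chooses, for each task, one of $2^k$ sets of $k$ features. Our main result is

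$$\tfrac12\,\epsilon_{200k}^2\;\le\;\sigma_{100k}\;\le\;288\,\epsilon_k\ln n ,$$

where the left inequality is witnessed by the eigenvectors of the graph. No reversibility, mixing or eigengap assumption is made. Up to a logarithmic factor in $k$, the comparison class includes sparse selection from a dictionary and every function class of bounded pseudo-dimension. We know of no earlier result that compares a spectral basis for optimal values with arbitrary representations in this way.

The closest techniques come from graph partitioning. Optimizing edge weights for a spectral gap is the fastest mixing chain problem (Boyd, Diaconis, and Xiao 2004). Cheeger inequalities relate that problem to expansion (Olesker-Taylor and Zanetti 2022; Kwok, Lau, and Tung 2022; Lau, Tung, and Wang 2023). Routing flow across a random projection is the idea behind the cut-matching game (Khandekar, Rao, and Vazirani 2009). In reinforcement learning, Jinnai et al. (2019) add options to enlarge a spectral gap for exploration. Here the flows are controlled stochastic processes, and the quantity being characterized is an approximation error.

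We first give background and prove a duality for transport by options. We then prove the main inequality and extend it from eigenvectors to state aggregation. We end with examples that show its limits.

## Background

Consider a finite MDP $\langle S,A,P,R_0,\gamma\rangle$ with $n=|S|\ge2$ and $\gamma\in(0,1)$. The matrix $P^a$ holds the transitions of action $a$. The real-valued function $R_0$ is the part of the reward known in advance, and it may be zero. Let $V_0$ be its optimal value function, and let

$$c^a=V_0-R_0^a-\gamma P^aV_0\;\ge\;0$$

be the regret of action $a$.

A *task* consists of an extra reward $r:S\times A\to[0,1-\gamma]$ and a bonus $b:S\to[0,1]$. The agent collects $R_0+r$ at each step, and it may stop at any state $s$ and receive $V_0(s)+b(s)$. These ranges fix the units so that the unknown part of the value lies in $[0,1]$. The optimal value of the task is $V_0+v$, where

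$$v=\max\Big\{b,\ \max_a\,(r^a-c^a+\gamma P^av)\Big\}. \tag{1}$$

When $b=0$, stopping never helps, and $V_0+v$ is the usual optimal value function for $R_0+r$. We call these tasks *ordinary*.

Since $V_0$ is known, the function to approximate is $v$. The solutions of (1) form the polytope

$$\mathcal V=\{v\in[0,1]^S:\ v\ge\gamma P^av-c^a\text{ for all }a\}.$$

Indeed, the right side of (1) is a contraction that preserves $[0,1]^S$, so every solution lies in $\mathcal V$. Conversely, $v\in\mathcal V$ solves (1) with $r=0$ and $b=v$. If $R_0=0$ and each state has an action that stays put, then $v$ also arises from the ordinary task that pays $(1-\gamma)v(s)$ for staying at $s$ and nothing otherwise.

Fix any probability distribution $\mu>0$ on $S$. We write

$$\langle f,g\rangle=\sum_s\mu(s)f(s)g(s),\qquad \|f\|^2=\langle f,f\rangle,\qquad\|f\|_1=\sum_s\mu(s)|f(s)|.$$

For operators on $\mathbb R^S$, adjoints, norms and the order $\preceq$ refer to this inner product.

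Our benchmark is the nonlinear Kolmogorov width (Temlyakov 1998)

$$\epsilon_k=\inf_{\mathcal U}\ \max_{v\in\mathcal V}\ \min_{U\in\mathcal U}\ \min_{u\in U}\|v-u\|_1 ,$$

where $k\ge1$ and $\mathcal U$ ranges over families of at most $2^k$ subspaces of dimension at most $k$. A competitor may therefore use $k$ bits about the task to choose its features, and then fit $k$ real coefficients. Some limit on these bits is needed, since $v$ itself is a perfect feature.

Choosing $j$ vectors from a dictionary of size $N\ge2$ is covered by $k=\lceil j\log_2N\rceil$. Suppose instead that a class of pseudo-dimension $p\ge1$, such as a neural network architecture, achieves error $\epsilon\le1/2$. After clipping to $[0,1]$, it has an $\epsilon$-cover in $\|\cdot\|_1$ of size at most $e(p+1)(2e/\epsilon)^p$ (Haussler 1995). Hence $\epsilon_k\le2\epsilon$ for some $k=O(p\log(1/\epsilon))$.

A *circulation* is a nonnegative $S\times S$ matrix $W$ with zero diagonal and $W\mathbf 1=W^T\mathbf 1$. Its Laplacian $L_W$ is the self-adjoint operator with quadratic form

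$$\mathcal E_W(f)=\langle f,L_Wf\rangle=\tfrac12\sum_{x,y}W(x,y)(f(x)-f(y))^2 .$$

We order its eigenvalues increasingly, $\lambda_1\le\lambda_2\le\cdots$. If more than $n$ eigenvectors are requested, we take all of them.

## Transport by options

Bisimulation metrics rest on Kantorovich duality, which pairs Lipschitz functions with transport plans. We need the analogous pairing for $\mathcal V$, in which mass is moved by acting in the MDP.

For a state $x$ and a mass $m\ge0$, let $\mathcal O_x(m)$ be the set of nonnegative pairs $(\xi,J)\in\mathbb R^{S\times A}\times\mathbb R^S$ satisfying

$$J(s)+\sum_a\xi(s,a)=m\,1_{s=x}+\gamma\sum_{s',a}\xi(s',a)P^a_{s's}\qquad(s\in S). \tag{2}$$

Such a pair describes an option started at $x$: $\xi$ is its discounted occupancy and $J$ its discounted termination distribution. Summing (2) gives $\sum J+(1-\gamma)\sum\xi=m$, so $\mathcal O_x(m)$ is a compact polytope.

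For a nonnegative matrix $W$ with row sums $m_x$, define

$$\mathrm{cost}_x(W)=\min_{(\xi,J)\in\mathcal O_x(m_x)}\Big[c^T\xi+\sum_y\big(W(x,y)-J(y)\big)_+\Big],\qquad \mathrm{cost}(W)=\sum_x\mathrm{cost}_x(W).$$

The option pays its regret under $R_0$, plus one unit for each unit of mass that it fails to deliver. Discounting destroys mass, so time is also charged. The function $\mathrm{cost}$ is convex and positively homogeneous.

**Lemma 1:** For every circulation $W$ and every $v\in\mathcal V$, we have $\mathcal E_W(v)\le\mathrm{cost}(W)$.

**Proof:** Multiply (2) by $v(s)$ and sum over $s$. Since $\gamma P^av-v\le c^a$, we get $J^Tv\le m_xv(x)+c^T\xi$. Since $0\le v\le1$, it follows that

$$\sum_yW(x,y)(v(y)-v(x))\le\mathrm{cost}_x(W). \tag{3}$$

The row and column sums of $W$ agree, so

$$\mathcal E_W(v)=\mathcal E_W(\mathbf 1-v)=\sum_x(1-v(x))\sum_yW(x,y)(v(y)-v(x))\le\mathrm{cost}(W).\qquad\square$$

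The next lemma is a quantitative form of the embedding theorems of Strassen (1965) and Rost (1971).

**Lemma 2:** Let $\alpha,\beta\in\mathbb R^S$ be nonnegative with equal sums. There is a nonnegative matrix $W$ with row sums $\alpha$ and column sums $\beta$ such that

$$\mathrm{cost}(W)\le\max_{v\in\mathcal V}\,(\beta-\alpha)^Tv .$$

**Proof:** For $b\in[0,1]^S$, let $\hat b\in\mathcal V$ solve (1) with $r=0$, so that $\hat b\ge b$. The linear programming formulation of MDPs (Puterman 1994), with stopping as an additional action, gives

$$\hat b(x)=\max_{(\xi,J)\in\mathcal O_x(1)}(J^Tb-c^T\xi).$$

Choose $(\xi_x,J_x)\in\mathcal O_x(1)$ for all $x$ so as to minimize

$$\sum_x\alpha(x)\,c^T\xi_x+\sum_y(\beta(y)-\nu(y))_+,\qquad\text{where }\nu=\sum_x\alpha(x)J_x. \tag{4}$$

The last sum equals $\max_{b\in[0,1]^S}(\beta-\nu)^Tb$. By the minimax theorem, the minimum of (4) is

$$\max_b\,(\beta^Tb-\alpha^T\hat b)\;\le\;\max_b\,(\beta-\alpha)^T\hat b .$$

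Put $W_0(x,y)=\alpha(x)J_x(y)\min\{1,\beta(y)/\nu(y)\}$, with $W_0(x,y)=0$ if $\nu(y)=0$. Its row sums are at most $\alpha$, and its column sums are $\min\{\nu,\beta\}$. We can therefore add a nonnegative matrix of total mass $\sum_y(\beta(y)-\nu(y))_+$ to obtain a matrix $W$ with the required sums. Using $\alpha(x)(\xi_x,J_x)$ in row $x$ shows that $\mathrm{cost}(W)$ is at most (4). $\square$

## Eigenfunctions of the cheapest circulation

By Lemma 1, all optimal value functions are smooth on a cheap circulation. Smoothness is useful when the Laplacian has few small eigenvalues. For an integer $K\ge2$, this leads to the program

$$\sigma_K=\min\big\{\mathrm{cost}(W):\ W\text{ a circulation},\ \ L_W+Y\succeq I,\ \ Y\succeq0,\ \ \operatorname{Tr}Y\le K\big\}. \tag{5}$$

With the variables of (2) written out, this is a semidefinite program of size polynomial in $n$ and $|A|$.

The constraint $L_W+Y\succeq I$ can be met strictly. Take $W(x,y)=2\mu(x)\mu(y)$ for $x\ne y$, and let $Y$ be twice the projection onto the constants.

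The minimum is also attained. The function equal to $\gamma$ at $x$ and to $1$ elsewhere lies in $\mathcal V$, so (3) gives $\mathrm{cost}(W)\ge(1-\gamma)\sum_{x,y}W(x,y)$, and the sublevel sets are compact.

> **Algorithm 1**
>
> Given an MDP with known reward $R_0$, weights $\mu$ and an integer $k$
>
> $c\leftarrow$ the regrets of the actions under $R_0$
>
> $W\leftarrow$ a solution of (5) with $K=100k$
>
> $\Phi\leftarrow$ the first $200k$ eigenvectors of $L_W$
>
> Represent the optimal value of any task as $V_0+\Phi\theta$

The main work is to show that a cheap feasible $W$ exists whenever some representation is accurate. We begin with a partial converse of Lemma 1. If a function is smooth on every circulation, then its signed square is close to a combination of two optimal value functions.

**Lemma 3:** Suppose that $\mathcal E_W(f)\le\mathrm{cost}(W)$ for every circulation $W$. Then there are $v,v'\in\mathcal V$ and $t\in\mathbb R$ with

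$$\big\|\,f|f|-t\mathbf 1-4(v-v')\big\|_1\le\tfrac18\|f\|^2 .$$

**Proof:** Let $F=f|f|$. By duality, the $\|\cdot\|_1$ distance from $F$ to the closed convex set $\mathbb R\mathbf 1+4(\mathcal V-\mathcal V)$ is the maximum of

$$\langle w,F\rangle-4\max_{v,v'\in\mathcal V}\langle w,v-v'\rangle \tag{6}$$

over all $w$ with $|w|\le1$ and $\langle w,\mathbf 1\rangle=0$.

Fix such a $w$. The vectors $\alpha=\mu w_+$ and $\beta=\mu w_-$ have equal sums and disjoint supports. Lemma 2 gives a matrix $W_1$ from $\alpha$ to $\beta$ and a matrix $W_2$ from $\beta$ to $\alpha$. Their sum $W$ is a circulation whose row and column sums are at most $\mu$, and

$$\mathrm{cost}(W)\le\max_{v,v'\in\mathcal V}\langle w,v-v'\rangle .$$

For $i=1,2$ we have $\langle w,F\rangle\le\sum_{x,y}W_i(x,y)|F(x)-F(y)|$. Also,

$$|F(x)-F(y)|\le|f(x)-f(y)|\,\big(|f(x)|+|f(y)|\big).$$

Adding the bounds for $i=1,2$ and applying Cauchy–Schwarz gives $2\langle w,F\rangle\le\sqrt{2\mathcal E_W(f)}\cdot2\|f\|$. Therefore

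$$\langle w,F\rangle\le\sqrt{2\,\mathrm{cost}(W)}\,\|f\|\le4\,\mathrm{cost}(W)+\tfrac18\|f\|^2,$$

and (6) is at most $\frac18\|f\|^2$. $\square$

**Lemma 4:** Let $\epsilon>\epsilon_k$. There is a set $\mathcal N$ of at most $4^k19^{2k+1}$ unit vectors with the following property. If $\Lambda\ge0$ and $\mathcal E_W(f)\le\Lambda\,\mathrm{cost}(W)$ for every circulation $W$, then

$$\|f\|^2\le2\max_{p\in\mathcal N}\langle f,p\rangle^2+36\,\epsilon\Lambda .$$

**Proof:** Take a family $\mathcal U$ with error at most $\epsilon$. There are at most $4^k$ spaces $\mathbb R\mathbf 1+U+U'$ with $U,U'\in\mathcal U$, each of dimension at most $2k+1$. By the volume bound, the $\|\cdot\|_1$ unit sphere of each has a $\frac19$-net of at most $19^{2k+1}$ points. For each net point $G_0$, put $p=\operatorname{sign}(G_0)\sqrt{|G_0|}$ in $\mathcal N$. Then $\|p\|=1$ and $p|p|=G_0$.

By scaling we may assume $\Lambda=1$; the case $\Lambda=0$ follows as a limit. Apply Lemma 3 and replace $v,v'$ by their approximations. This gives a function $G$ in one of the spaces above with

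$$\big\|f|f|-G\big\|_1\le\tfrac18\|f\|^2+8\epsilon,\qquad\text{and hence}\qquad\|G\|_1\le\tfrac98\|f\|^2+8\epsilon .$$

Let $\rho=\|G\|_1^{1/2}$, and choose a net point with $\|G-\rho^2G_0\|_1\le\rho^2/9$. Then

$$\big\|f|f|-\rho^2G_0\big\|_1\le\tfrac14\|f\|^2+9\epsilon .$$

All real $s,t$ satisfy $(s-t)^2\le2\big|s|s|-t|t|\big|$. Thus

$$\|f\|^2-\langle f,p\rangle^2\le\|f-\rho p\|^2\le\tfrac12\|f\|^2+18\epsilon ,$$

which rearranges to the claim. $\square$

**Theorem 1:** For every finite MDP, every $\mu>0$ and every $k\ge1$,

$$\tfrac12\,\epsilon_{200k}^2\le\sigma_{100k}\le288\,\epsilon_k\ln n .$$

Moreover, the features $\Phi$ of Algorithm 1 satisfy, for every $v\in\mathcal V$,

$$\min_\theta\|v-\Phi\theta\|\le\sqrt{2\sigma_{100k}}\le24\sqrt{\epsilon_k\ln n}.$$

**Proof:** Let $K=100k$ and let $(W,Y)$ solve (5). We first bound the error of $\Phi$, which is zero if $2K\ge n$. Otherwise, note that $Y$ has at most $2K$ eigenvalues above $\frac12$. On the orthogonal complement of their eigenvectors, $\mathcal E_W(f)\ge\frac12\|f\|^2$. By Courant–Fischer, $\lambda_{2K+1}\ge\frac12$. Lemma 1 now gives

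$$\min_\theta\|v-\Phi\theta\|^2\le\mathcal E_W(v)/\lambda_{2K+1}\le2\sigma_K .$$

Since $\|\cdot\|_1\le\|\cdot\|$, this also proves $\epsilon_{2K}^2\le2\sigma_K$.

For the upper bound on $\sigma_K$, dualize the strictly feasible constraint $L_W+Y\succeq I$ with a multiplier $T\succeq0$. Circulations form a cone and $\mathrm{cost}$ is homogeneous, so

$$\sigma_K=\sup\big\{\operatorname{Tr}T-K\|T\|:\ T\succeq0,\ \operatorname{Tr}(L_WT)\le\mathrm{cost}(W)\text{ for all circulations }W\big\}. \tag{7}$$

Fix a feasible $T$. Let $h$ be the centered Gaussian function with covariance operator $T$. Then $\mathbb E\|h\|^2=\operatorname{Tr}T$ and $\mathbb E\,\mathcal E_W(h)=\operatorname{Tr}(L_WT)$. Define

$$\Lambda=\max_{x,y}\frac{(h(x)-h(y))^2}{\mathbb E(h(x)-h(y))^2},$$

where pairs with zero variance are omitted and an empty maximum is zero. Almost surely, for all circulations $W$ at once,

$$\mathcal E_W(h)\le\Lambda\,\mathbb E\,\mathcal E_W(h)\le\Lambda\,\mathrm{cost}(W).$$

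So Lemma 4 applies to $h$, for any $\epsilon>\epsilon_k$.

For any $N$ standard normal variables $g_i$, Jensen's inequality and $\mathbb Ee^{g_i^2/4}=\sqrt2$ give $\mathbb E\max_ig_i^2\le4\ln(\sqrt2N)$. There are at most $n^2/2$ pairs of states, so $\mathbb E\Lambda\le8\ln n$. Each $\langle h,p\rangle$ has variance at most $\|T\|$, so

$$\mathbb E\max_{p\in\mathcal N}\langle h,p\rangle^2\le4\ln\big(\sqrt2\cdot4^k19^{2k+1}\big)\|T\|\le43k\|T\| .$$

Taking expectations in Lemma 4 yields

$$\operatorname{Tr}T\le86k\|T\|+288\,\epsilon\ln n .$$

Substitute this in (7) and let $\epsilon$ decrease to $\epsilon_k$. $\square$

The first half of the proof uses only feasibility. An approximate solution of (5) that is feasible therefore certifies the error bound $\sqrt{2\,\mathrm{cost}(W)}$.

The graph can also be chosen independently of $k$, which gives a single ordered basis.

**Corollary 1:** There is one circulation such that, for every $k$, the first $400k$ eigenvectors of its Laplacian approximate every $v\in\mathcal V$ within $O(\log(2k)\sqrt{\epsilon_k\ln n})$ in the norm $\|\cdot\|$.

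**Proof:** For each $j\ge0$ with $200\cdot2^j<n$, let $W_j$ solve (5) with $K=100\cdot2^j$. Each $W_j$ is nonzero and so has positive cost. The circulation

$$W=\sum_j\frac{W_j}{(j+1)^2\,\mathrm{cost}(W_j)}$$

has cost at most $2$. If $400k\ge n$ there is nothing to prove. Otherwise take $j=\lceil\log_2k\rceil$. Then $\lambda_{400k+1}(L_W)\ge1/\big(2(j+1)^2\mathrm{cost}(W_j)\big)$, and $\mathrm{cost}(W_j)\le288\,\epsilon_k\ln n$. Lemma 1 finishes the proof. $\square$

## Extending the bounds to state aggregation

Bisimulation methods produce partitions of the states, whereas eigenvectors are signed and overlap. We now show that a partition suffices. For a partition $\mathcal P$, let $E_{\mathcal P}f$ replace $f$ by its $\mu$-average on each class.

Kwok et al. (2013) approximate one smooth function by a step function that depends on it. Sinop (2016) rounds a subspace when it is already close to a partition. We need one partition for all smooth functions, without assuming that a good one exists.

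The tool is the barrier method of Batson, Spielman, and Srivastava (2012), extended to matrices of higher rank by de Carli Silva, Harvey, and Sato (2016). Lemmas 5 and 6 are versions of their arguments. Lemmas 5–7 concern ordinary symmetric matrices.

**Lemma 5:** Let $M\succ0$, $X\succeq0$ and $\Delta>0$ satisfy $\operatorname{Tr}(M^2X)/\Delta+\operatorname{Tr}(MX)\le1$. Then $M^{-1}-X\succ0$ and $\operatorname{Tr}(M^{-1}-X)^{-1}\le\operatorname{Tr}M+\Delta$.

**Proof:** The hypothesis forces $p=\operatorname{Tr}(MX)<1$. The matrix $Z=M^{1/2}XM^{1/2}$ satisfies $0\preceq Z\preceq pI$, so $(I-Z)^{-1}\preceq I+Z/(1-p)$. The trace therefore grows by at most $\operatorname{Tr}(M^2X)/(1-p)\le\Delta$. $\square$

**Lemma 6:** Let $G\succ0$ be $n\times n$ with $\operatorname{Tr}G^{-1}\le m$. Let $B_1,\dots,B_n\succeq0$ be $m\times m$ with $\sum_zB_z\preceq I$. There is a vector $d\ge0$ with at most $4m$ nonzero entries such that

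$$G+\operatorname{diag}(d)\succeq2I\qquad\text{and}\qquad\sum_zd_zB_z\preceq10I .$$

**Proof:** Start from $d=0$, $\ell=0$ and $u=2$. We keep the matrices

$$N_0=(G+\operatorname{diag}(d)-\ell I)^{-1},\qquad M_0=\Big(uI-\sum_zd_zB_z\Big)^{-1}$$

positive definite, with traces at most $m$ and $m/2$. Each step raises $\ell$ by $\delta=1/(2m)$, raises $u$ by $2/m$, and increases one entry of $d$. After $4m$ steps the lemma follows.

Let $N$ and $M$ be the two matrices after $\ell$ and $u$ are raised. Both are positive definite, since $\delta<1/m$. Put

$$\Delta_1=\operatorname{Tr}N-\operatorname{Tr}N_0=\delta\operatorname{Tr}(NN_0),\qquad\Delta_2=\operatorname{Tr}M_0-\operatorname{Tr}M\ge\tfrac2m\operatorname{Tr}M^2,$$

$$\mathrm{lo}_z=\frac{(N^2)_{zz}}{\Delta_1}-N_{zz},\qquad\mathrm{up}_z=\frac{\operatorname{Tr}(M^2B_z)}{\Delta_2}+\operatorname{Tr}(MB_z).$$

Then $\sum_z\mathrm{up}_z\le m$. From $N=N_0+\delta NN_0$ we get

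$$\sum_z\mathrm{lo}_z=\frac1\delta-\operatorname{Tr}N_0+\frac{\operatorname{Tr}(N^2N_0)}{\operatorname{Tr}(NN_0)}-\delta\operatorname{Tr}(NN_0)\ge m,$$

because $(\operatorname{Tr}NN_0)^2\le\operatorname{Tr}(N^2N_0)\operatorname{Tr}N_0\le\operatorname{Tr}(N^2N_0)/\delta$.

So some $z$ has $\mathrm{lo}_z>0$ and $\mathrm{up}_z\le\mathrm{lo}_z$. Add $1/\mathrm{lo}_z$ to $d_z$. By the Sherman–Morrison formula, this lowers $\operatorname{Tr}N$ by exactly $\Delta_1$. By Lemma 5, it keeps $M$ positive definite and raises its trace by at most $\Delta_2$. $\square$

**Lemma 7:** Let $X_x\succeq0$, for $x\in S$, be random $m\times m$ matrices taking finitely many values, with $\sum_x\mathbb EX_x\preceq I$. For all but at most $4m$ indices $x$, one can pick a possible value of $X_x$ so that the picked matrices sum to at most $4I$.

**Proof:** Write $\bar X_x=\mathbb EX_x$. Let $Z$ be the sum of the values picked so far and of $\bar X_x$ over the remaining indices. Starting from $u=2$, we maintain $Z\prec uI$ and $\operatorname{Tr}(uI-Z)^{-1}\le m$.

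Suppose that $j>4m$ indices remain. Put $\delta=8m/j^2$ and $N=((u+\delta)I-Z)^{-1}$, so that $\operatorname{Tr}N+\delta\operatorname{Tr}N^2\le m$. By averaging, some remaining index $x$ has

$$\frac{\operatorname{Tr}(N\bar X_x)}{\operatorname{Tr}N}+\frac{\operatorname{Tr}(N^2\bar X_x)}{\operatorname{Tr}N^2}\le\frac2j .$$

Let $M=(N^{-1}+\bar X_x)^{-1}$, $p=\operatorname{Tr}(M\bar X_x)$ and $q=\operatorname{Tr}(M^2\bar X_x)$. Since $M\preceq N$, we have $p\le2m/j\le\frac12$.

Write $\bar X_x=HH^T$ and $C=(I+H^TNH)^{-1}\preceq I$. The Woodbury identity gives $M=N-NHCH^TN$ and $MH=NHC$. Hence

$$q=\operatorname{Tr}(C^2H^TN^2H)\le\operatorname{Tr}(CH^TN^2H)=\operatorname{Tr}N-\operatorname{Tr}M\le\operatorname{Tr}(N^2\bar X_x)\le\tfrac2j\operatorname{Tr}N^2 .$$

Set $\Delta=q+\delta\operatorname{Tr}N^2$, so that $\operatorname{Tr}M+\Delta\le m$. We have $pq\le\frac12\delta\operatorname{Tr}N^2\le(1-p)\delta\operatorname{Tr}N^2$, which is equivalent to $q/\Delta+p\le1$.

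The hypothesis of Lemma 5 thus holds for $X_x$ on average, and so for one of its values. Picking that value and raising $u$ by $\delta$ preserves the invariant. In total, $u$ rises by at most $\sum_{j>4m}8m/j^2\le2$. $\square$

**Theorem 2:** Let $Q$ be a stochastic matrix that is self-adjoint and positive definite for $\langle\cdot,\cdot\rangle$, and let $K\ge\operatorname{Tr}Q$ be an integer. There is a partition $\mathcal P$ with at most $16K$ classes such that, for all $f$,

$$\|f-E_{\mathcal P}f\|^2\le10082\,\langle f,(I-Q)f\rangle .$$

**Proof:** Write $\mathcal E(f)=\langle f,(I-Q)f\rangle$ and $m=2K$. At most $m$ eigenvalues of $Q$ lie in $(\frac12,1)$. Let the coordinates of $F:S\to\mathbb R^m$ be corresponding orthogonal eigenvectors, scaled to have $\mathcal E=1$ and padded with zeros. The matrices

$$B_z=\tfrac12\mu(z)\sum_xQ(z,x)(F(x)-F(z))(F(x)-F(z))^T$$

sum to at most $I$.

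*Choosing landmarks.* Apply Lemma 6 to $G=Q^{-2}$, written in the orthonormal basis of scaled state indicators. Call $z$ a landmark if $d_z>0$. Evaluating $Q^{-2}+\operatorname{diag}(d)\succeq2I$ at $Qf$ gives

$$\|f\|^2+\sum_z\mu(z)d_z(Qf)(z)^2\ge2\|Qf\|^2\ge2\|f\|^2-4\mathcal E(f).$$

For the indicator of a set $S'\subseteq S$, this implies

$$\mu(S')\le4\sum_{x\in S',\,y\notin S'}\mu(x)Q(x,y)+\sum_{x\in S'}\sum_zd_z\mu(z)Q(z,x). \tag{8}$$

*Routing states to landmarks.* Form a network with supply $\mu(x)$ at each state $x$ and a separate sink $\hat z$ for each landmark $z$. The arc $x\to y$ has capacity $4\mu(x)Q(x,y)$, and the arc $x\to\hat z$ has capacity $d_z\mu(z)Q(z,x)$. By (8) and the max-flow min-cut theorem, some flow $\varphi$ carries all the supply to the sinks.

Let $i(x)$ be the flow entering $x$ along arcs, and let $t(x)=\mu(x)+i(x)$. The capacities give $i(x)\le4\mu(x)$, so $i(x)\le\frac45t(x)$.

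Start a walk at a state drawn from $\mu$, and let it leave $x$ along the arc $e$ with probability $\varphi(e)/t(x)$. By induction, it is at $x$ at time $j$ with probability at most $(4/5)^jt(x)$. It therefore reaches a sink almost surely, and it uses the arc $e$ at time $j$ with probability at most $(4/5)^j\varphi(e)$.

Let $f=\theta^TF$, set $f(\hat z)=f(z)$, and write $\nabla_ef$ for the change of $f$ along $e$. The capacities give

$$\sum_e\varphi(e)(\nabla_ef)^2\le8\,\theta^T\Big(\sum_zB_z\Big)\theta+2\,\theta^T\Big(\sum_zd_zB_z\Big)\theta\le28\,\theta^T\theta .$$

If the walk starts at $x$ and ends at $\hat z$, Minkowski's inequality yields

$$\mathbb E(f(x)-f(z))^2\le\Big(\sum_{j\ge0}(4/5)^{j/2}\Big)^2\cdot28\,\theta^T\theta\le2520\,\theta^T\theta . \tag{9}$$

*Forming classes.* Let $X_x=\mu(x)(F(x)-F(z))(F(x)-F(z))^T/2520$, where $\hat z$ is the sink reached from $x$. By (9), Lemma 7 applies. It assigns a reachable landmark to all but at most $4m$ states. Group the states by landmark and make the others singletons. This gives at most $8m=16K$ classes.

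For $f=\theta^TF$, compare $f$ with the function that equals $f(z)$ on the class assigned to $z$ and agrees with $f$ on the singletons. This shows $\|f-E_{\mathcal P}f\|^2\le10080\,\theta^T\theta$.

Finally, split any $f$ as $f_0+f_1+f_2$ according to whether the eigenvalue of $Q$ equals $1$, lies in $(\frac12,1)$, or is at most $\frac12$. The function $f_0$ is constant along arcs of positive capacity, and hence on classes. Also $\|f_2\|^2\le2\mathcal E(f_2)$. So

$$\|f-E_{\mathcal P}f\|\le\sqrt{10080\,\mathcal E(f_1)}+\sqrt{2\,\mathcal E(f_2)}\le\sqrt{10082\,\mathcal E(f)}.\qquad\square$$

The construction uses an eigendecomposition, a maximum flow and polynomially many matrix operations.

**Corollary 2:** For every finite MDP, every $\mu>0$ and every $k\ge1$, there is a partition $\mathcal P$ with $O(k)$ classes such that

$$\max_{v\in\mathcal V}\|v-E_{\mathcal P}v\|=O\big(\sqrt{\epsilon_k}\,\ln n\big).$$

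The implied constants are absolute.

**Proof:** Take $W$ from Algorithm 1 and let $Q=\exp(-2\ln n\cdot L_W)$. The matrix $-L_W$ has nonnegative off-diagonal entries and zero row sums, so $Q$ is stochastic. It is also self-adjoint and positive definite. All but at most $200k$ eigenvalues of $L_W$ are at least $\frac12$, so $\operatorname{Tr}Q\le200k+1$.

Since $I-Q\preceq2\ln n\cdot L_W$, Lemma 1 and Theorem 1 give $\langle v,(I-Q)v\rangle\le576\,\epsilon_k\ln^2n$ for all $v\in\mathcal V$. Now apply Theorem 2. $\square$

## Limits of the bounds

Three examples, all with $R_0=0$, address the square root, the logarithm and the role of stopping.

**Theorem 3:**

(a) For all $K\ge k\ge1$ there is an MDP with $2K$ states in which $\epsilon_k=O(1/k)$, even if the benchmark is measured in $\|\cdot\|$. Yet every $K$-dimensional space has $\|\cdot\|$-error at least $1/(4\sqrt K)$ on some $v\in\mathcal V$.

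(b) For each $k$ there are arbitrarily large MDPs with $\sigma_{100k}\ge\frac14\epsilon_k\sqrt{\log_2n}$.

(c) For every large $N$ there is an MDP with $\ln n=O(N)$ in which $2^{O(\log^2N)}$ functions approximate the values of all *ordinary* tasks uniformly within $2/N^3$. Yet every space of dimension at most $N/2-1$ has $\|\cdot\|$-error at least $1/32$ on some ordinary task.

**Proof:** (a) Place $n=2K$ states on a line, with actions that stay put or step right. Let $\mu$ be uniform, and choose $\gamma$ with $\gamma^n\ge1-1/k$. Each $v\in\mathcal V$ is uniformly within $1/k$ of the monotone function $i\mapsto\max_{j\ge i}v(j)$. For any probability measure, the monotone functions with values in $[0,1]$ have an $L_2$ cover of radius $\delta$ and size $\exp(O(1/\delta))$ (van der Vaart and Wellner 1996, Theorem 2.7.5). This gives the first claim.

The $n$ state indicators are orthogonal, with squared norm $1/n$. For any $K$-dimensional space, one of them is therefore at distance at least $1/(2\sqrt K)$ from it. That indicator is the difference of two indicators of initial segments, and both lie in $\mathcal V$.

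(b) Let $S=\{\pm1\}^d$ with $d\ge200k$ and uniform $\mu$. Each action flips one coordinate, and $1-\gamma=1/(2d)$. Every $v\in\mathcal V$ changes by at most $1-\gamma$ along an edge. Approximating by constants and using the Efron–Stein inequality gives $\epsilon_k\le(1-\gamma)\sqrt d/2$.

Let $\rho$ be the Hamming distance. The function $y\mapsto\gamma^{d-\rho(x,y)}$ lies in $\mathcal V$, and $\gamma^d\ge\frac12$. So (3) gives

$$\mathrm{cost}(W)\ge\frac{1-\gamma}2\sum_{x,y}W(x,y)\rho(x,y)=\frac{1-\gamma}4\sum_{i=1}^d\mathcal E_W(x_i).$$

The coordinate functions $x_i$ are orthonormal, so feasibility in (5) makes the last sum at least $d-100k\ge d/2$. Hence $\sigma_{100k}\ge(1-\gamma)d/8$.

(c) Choose nonempty sets $A_1,\dots,A_N\subseteq\{1,\dots,d\}$ with $d=O(\log N)$ and $|A_i\cap A_j|\le\frac34|A_i|$ for $i\ne j$. Random subsets have this property.

The MDP has absorbing states $0,\dots,d$ and one start state for each $x\subseteq\{1,\dots,N\}$. The actions are $0,\dots,N$. From $x$, an action $j\in x$ leads to a uniformly random element of $A_j$, and every other action leads to state $0$. Let $1-\gamma=N^{-3}$, and let $\mu$ spread half of its mass uniformly over the start states.

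In an ordinary task, let $u\in[0,1]^{d+1}$ be the values of the absorbing states. The value of each start state is within $N^{-3}$ of $\gamma\max_aP^au$. Rounding $u$ to multiples of $N^{-3}$ gives the claimed set of functions.

Now consider the task with no reward at the start states, $u(0)=\frac34$, and $u$ equal to the indicator of $A_j$ elsewhere. Its value at $x$ is $\gamma(7+\chi_j(x))/8$, where $\chi_j(x)=1$ if $j\in x$ and $\chi_j(x)=-1$ otherwise. On the start states, the $\chi_j$ are orthogonal with squared norm $\frac12$.

Restrict the given space to the start states and add the constants. The result has dimension at most $N/2$, so some $\chi_j$ is at distance at least $\frac12$ from it. The error on that task is at least $\gamma/16\ge1/32$. $\square$

With $K=O(k)$, part (a) rules out any bound of the form $\epsilon_k^{\,a}\operatorname{polylog}(n)$ with $a>\frac12$, for any linear basis. Part (c) concerns only the hypothesis of Theorem 1. Its conclusion always covers ordinary tasks.

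## Conclusion and future work

For control tasks with stopping, one Laplacian characterizes how well the optimal value functions can be compressed, up to a square root in the error, a logarithm of the number of states and a constant factor in size. Within these losses, neither choosing among $2^k$ feature sets nor using signed features improves on a single partition into $O(k)$ classes. The known part of the reward enters the graph as the price of each action.

The guarantees concern approximation under the weights $\mu$, and they are informative when $\epsilon_k$ is small compared with the logarithmic factors. They do not by themselves bound the loss of a policy computed from the features. Algorithm 1 requires the model, we have not tested it empirically, and we have not optimized the constants.

Two questions remain. The worst-case ratio $\sigma_{100k}/\epsilon_k$ lies between the orders $\sqrt{\log n}$ and $\log n$, and we do not know its true order. It would also be useful to learn the circulation from experience. The proof of Lemma 3 suggests training options that exchange the positive and negative parts of a random slow mode.

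## References

Batson, J.; Spielman, D. A.; and Srivastava, N. 2012. Twice-Ramanujan Sparsifiers. *SIAM Journal on Computing* 41(6):1704–1721.

Bellemare, M. G.; Dabney, W.; Dadashi, R.; Ali Taiga, A.; Castro, P. S.; Le Roux, N.; Schuurmans, D.; Lattimore, T.; and Lyle, C. 2019. A Geometric Perspective on Optimal Representations for Reinforcement Learning. In *Advances in Neural Information Processing Systems*.

Boyd, S.; Diaconis, P.; and Xiao, L. 2004. Fastest Mixing Markov Chain on a Graph. *SIAM Review* 46(4):667–689.

Chandrasekar, S., and Machado, M. C. 2026. The Laplacian Keyboard: Beyond the Linear Span. arXiv:2602.07730.

Comanici, G., and Precup, D. 2011. Basis Function Discovery using Spectral Clustering and Bisimulation Metrics. In *AAAI Conference on Artificial Intelligence*.

de Carli Silva, M. K.; Harvey, N. J. A.; and Sato, C. M. 2016. Sparse Sums of Positive Semidefinite Matrices. *ACM Transactions on Algorithms* 12(1).

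Ferns, N.; Panangaden, P.; and Precup, D. 2004. Metrics for Finite Markov Decision Processes. In *Conference on Uncertainty in Artificial Intelligence*.

Giorgi, T.; Olivieri, P.; Jiang, K.; Toni, L.; and Papini, M. 2026. Impact of Connectivity on Laplacian Representations in Reinforcement Learning. arXiv:2603.08558.

Haussler, D. 1995. Sphere Packing Numbers for Subsets of the Boolean n-Cube with Bounded Vapnik-Chervonenkis Dimension. *Journal of Combinatorial Theory, Series A* 69(2):217–232.

Jinnai, Y.; Park, J. W.; Abel, D.; and Konidaris, G. 2019. Discovering Options for Exploration by Minimizing Cover Time. In *International Conference on Machine Learning*.

Khandekar, R.; Rao, S.; and Vazirani, U. 2009. Graph Partitioning Using Single Commodity Flows. *Journal of the ACM* 56(4).

Kwok, T. C.; Lau, L. C.; Lee, Y. T.; Oveis Gharan, S.; and Trevisan, L. 2013. Improved Cheeger's Inequality: Analysis of Spectral Partitioning Algorithms through Higher Order Spectral Gap. In *Symposium on Theory of Computing*.

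Kwok, T. C.; Lau, L. C.; and Tung, K. C. 2022. Cheeger Inequalities for Vertex Expansion and Reweighted Eigenvalues. In *Symposium on Foundations of Computer Science*.

Lau, L. C.; Tung, K. C.; and Wang, R. 2023. Cheeger Inequalities for Directed Graphs and Hypergraphs Using Reweighted Eigenvalues. In *Symposium on Theory of Computing*.

Mahadevan, S., and Maggioni, M. 2007. Proto-Value Functions: A Laplacian Framework for Learning Representation and Control in Markov Decision Processes. *Journal of Machine Learning Research* 8:2169–2231.

Olesker-Taylor, S., and Zanetti, L. 2022. Geometric Bounds on the Fastest Mixing Markov Chain. In *Innovations in Theoretical Computer Science*.

Parr, R.; Painter-Wakefield, C.; Li, L.; and Littman, M. L. 2007. Analyzing Feature Generation for Value-Function Approximation. In *International Conference on Machine Learning*.

Petrik, M. 2007. An Analysis of Laplacian Methods for Value Function Approximation in MDPs. In *International Joint Conference on Artificial Intelligence*.

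Puterman, M. L. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Rost, H. 1971. The Stopping Distributions of a Markov Process. *Inventiones Mathematicae* 14:1–16.

Sinop, A. K. 2016. How to Round Subspaces: A New Spectral Clustering Algorithm. In *Symposium on Discrete Algorithms*.

Strassen, V. 1965. The Existence of Probability Measures with Given Marginals. *Annals of Mathematical Statistics* 36(2):423–439.

Sutton, R. S.; Machado, M. C.; Holland, G. Z.; Szepesvari, D.; Timbers, F.; Tanner, B.; and White, A. 2023. Reward-Respecting Subtasks for Model-Based Reinforcement Learning. *Artificial Intelligence* 324.

Sutton, R. S.; Precup, D.; and Singh, S. 1999. Between MDPs and Semi-MDPs: A Framework for Temporal Abstraction in Reinforcement Learning. *Artificial Intelligence* 112:181–211.

Tang, H.; Miao, R.; Peng, T.; Nguyen, L.; Wang, C.; Li, J.; and Ding, W. 2026. SUAF: Spectral Universal Advantage Features for Zero-Shot Policy Improvement. arXiv:2611.27919.

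Temlyakov, V. N. 1998. Nonlinear Kolmogorov Widths. *Mathematical Notes* 63:785–795.

van der Vaart, A. W., and Wellner, J. A. 1996. *Weak Convergence and Empirical Processes*. Springer.
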